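# The Best Exponent of Poisson Deconvolution over Smooth Kernels, for Sufficiently Many Sources

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hundrieser, Manole, Litskevich and Munk showed that $k$ equally bright point sources in $\mathbb R^d$ can be recovered from a Poisson image of exposure $t$ at the minimax rate $t^{-1/(2k)}$, for Gaussian and regular compactly supported kernels. We ask how much a different kernel can gain in their background-free model. For $k>d$, no analytic kernel beats $t^{-1/(2(k-d))}$, and no kernel with bounded derivatives of all orders beats it by a power of $t$. Conversely, with sufficiently fine bins, we construct a band-limited kernel attaining this rate when $d=1$ and $k\ge4$, or $d\ge2$ and $k\ge12d(d-1)$. In this range, optimal kernel design is worth exactly $d$ sources. We also show that the planar Airy kernel has minimax rate $t^{-1/(2k-1)}$ for every $k\ge2$, provided the bins are fine and the window contains the first dark ring of every source.

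## 1 Introduction

In photon-limited imaging, the variance of a count equals its mean. The darkest parts of an image are therefore the least noisy, and zeros of the convolution kernel can carry a large share of the information. Such zeros occur in practice: the Airy pattern has dark rings, and further dark fringes can be created by placing a filter in the pupil.

Hundrieser et al. (2025), henceforth HMLM, determined the minimax rate for deconvolving a uniform discrete signal. Their regularity condition excludes the effect of such zeros, and they list the Airy kernel as an open case. This work quantifies how far their rate can be improved by the choice of a smooth kernel.

The answer has a geometric explanation. A pixel is dark only if it lies on a dark fringe of every source. Fringes are at best hypersurfaces, so $d$ of their translates can be made to intersect, whereas $d+1$ generic translates do not. An adversary can thus spend $d$ sources on lighting up the fringes of a cluster formed by the other $k-d$. We show that this strategy works against every smooth kernel, and that for large $k$ there is a kernel against which no strategy does better.

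### 1.1 Problem Setting

Let $\mathcal U_k(\Theta)$ be the set of measures $\mu=\frac1k\sum_{i=1}^k\delta_{\theta_i}$ with $\theta_i\in\Theta$, repetitions allowed. For a known probability density $K$ on $\mathbb R^d$, called the kernel, and $t\ge1$, one observes independent counts

$$X_i\sim\mathrm{Poi}\Big(t\int_{B_i}K*\mu\Big),\qquad i=1,\dots,m.$$

We keep the geometric assumption of HMLM throughout.

**Assumption 1.** The sets $\Theta,\Omega\subset\mathbb R^d$ are compact and convex with nonempty interior. The bins $B_i$ partition $\Omega$, have positive volume, and have diameter at most $C_\Omega m^{-1/d}$.

The minimax risk is

$$\mathcal R_{t,m}(K)=\inf_{\hat\mu}\sup_{\mu\in\mathcal U_k(\Theta)}\mathbb E_\mu W_1(\hat\mu,\mu).$$

We call $K$ *optical* if $K=\psi^2$ for a real $\psi\in L^2(\mathbb R^d)$ whose Fourier transform is supported in a ball about the origin, the *aperture*. Such a $\psi$ is analytic, and each of its derivatives is bounded in terms of the aperture alone.

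### 1.2 Theory: Main Results

Our first result places no condition on the zeros of the kernel.

**Theorem 1 (Lower bound for all smooth kernels).** *Let $k>d$. The following hold for all $t\ge1$ and all $m$.*

*(i) If $N\ge k-d$ and $\|K\|_{C^N(\mathbb R^d)}\le L$, then*
$$\mathcal R_{t,m}(K)\ge c\,t^{-\frac1{2(k-d)}-\frac dN},$$
*where $c>0$ depends only on $\Theta,\Omega,d,k,N,L$.*

*(ii) If $K$ is real-analytic, then $\mathcal R_{t,m}(K)\ge c\,t^{-\frac1{2(k-d)}}$, where $c>0$ depends on $\Theta,\Omega,d,k,K$.*

Part (i) is uniform over optical kernels with a given aperture, so it applies even if the kernel is redesigned for each $t$. For the converse, put

$$k_*(1)=4,\qquad k_*(d)=12d(d-1)\quad(d\ge2).$$

**Theorem 2 (An optimal kernel).** *Let $k\ge k_*(d)$. For every $\Theta$, $\Omega$ and aperture there is an optical kernel $K$, independent of $t$ and of the bins, such that*
$$\mathcal R_{t,m}(K)\asymp t^{-\frac1{2(k-d)}}\qquad\text{whenever } m\ge t^{d/2}.$$

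Thus, for $k\ge k_*(d)$, the largest minimax exponent among kernels with bounded derivatives of all orders is exactly $1/(2(k-d))$. Some restriction on $k$ is necessary; see Remark 13.

The standard circular pupil gains something too, although less.

**Theorem 3 (Airy kernel).** *Let $d=2$, $k\ge2$ and $K(x)=J_1(|x|)^2/(\pi|x|^2)$. Let $r_0$ be the first positive zero of the Bessel function $J_1$, and suppose that $\Theta+B(0,R)\subseteq\Omega$ for some $R>r_0$. Then*
$$\mathcal R_{t,m}(K)\asymp t^{-\frac1{2k-1}}\qquad\text{whenever } m\ge t.$$

The upper bounds require no separation between the sources.

### 1.3 Connections to Mixture Models and Optics

For Gaussian and regular compactly supported kernels, HMLM prove $\mathcal R_{t,m}(K)\asymp t^{-1/(2k)}$ when $m\ge t^{(d+\gamma)/2}$ with $\gamma>0$. Their work builds on the theory of mixtures with unknown weights (Heinrich and Kahn, 2018; Wu and Yang, 2020; Doss et al., 2023). The lower bounds in this literature match moments and then use an integrability condition on squared derivatives of $K$ divided by the mixture density. This condition fails at a dark ring. We also match moments, but we control the denominator by placing additional sources.

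The usefulness of zeros was discovered in optics. For two sources, Paúr et al. (2018) showed that a quadratic zero makes the Fisher information for the separation decay linearly instead of quadratically. Darekar et al. (2026) obtained the corresponding cubic law for the Bhattacharyya distance between one source and two. These findings anticipate the exponent $1/3$ in the case $k=2$ of Theorem 3.

Tsang (2021, Section VII) asks how much zeros can improve direct imaging, in the setting of moment estimation. Theorems 1 and 2 answer the analogous question for minimax localization when $k\ge k_*(d)$. Chen and Moitra (2021) give polynomial guarantees for learning a fixed number of Airy disks, without identifying the minimax exponent. Localizing an emitter with an intensity zero is also the principle of MINFLUX (Balzarotti et al., 2017). There the illumination is moved, whereas here a single image is taken with a fixed kernel.

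### 1.4 Outline

Section 2 describes the estimator. Section 3 constructs the optimal kernel and treats the Airy kernel. Section 4 concerns lower bounds, and Section 5 discusses limitations. Proofs are in the appendices.

### 1.5 Notation

For a signed measure $\sigma$, write $\sigma(g)=\int g\,d\sigma$ and $M_n(\sigma)=\max_{|\beta|\le n}|\sigma(\theta^\beta)|$. On $\mathcal U_k(\Theta)$, the distance $W_\infty\ge W_1$ is the smallest maximal displacement over all matchings of the atoms. Let $\mathcal V(\mu_0,w)$ be the closed $W_\infty$-ball of radius $w$ about $\mu_0$ in $\mathcal U_k(\Theta)$. Euclidean balls $B(x,r)$ are closed. Unless stated otherwise, constants $c,C$ and those in $\lesssim$ depend only on $\Theta,\Omega,d,k,K$.

## 2 A Multiscale Moment Estimator

### 2.1 Moment Comparison Inequalities

**Lemma 4.** *Let $B\subset\mathbb R^d$ be a ball, let $\mu,\nu\in\mathcal U_n(B)$, and put $\sigma=\mu-\nu$. Denote the atoms of $\mu$ by $\theta_1,\dots,\theta_n$. With constants depending only on $B,n,d$:*

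*(i) $|\sigma(g)|\lesssim\|g\|_{C^{2n-1}(B)}M_n(\sigma)$ for all $g\in C^{2n-1}(B)$.*

*(ii) For some $i$,*
$$\prod_{l=1}^n\big(W_\infty(\mu,\nu)+|\theta_i-\theta_l|\big)\lesssim M_n(\sigma).$$
*On $\mathbb R^2=\mathbb C$, the right side may be replaced by $\max_{l\le n}|\sigma(z^l)|$.*

Part (ii) is a variant of the root perturbation argument of Ostrowski (1940), which HMLM brought to this problem. Next, moments can be read from any window.

**Lemma 5.** *For an optical kernel there is a finite set $\mathcal F_0$ of bounded functions on $\Omega$ such that*
$$M_k(\mu-\nu)\lesssim\max_{\phi\in\mathcal F_0}\Big|\int_\Omega\phi\,K*(\mu-\nu)\Big|\qquad\text{for all }\mu,\nu\in\mathcal U_k(\Theta).$$

### 2.2 Statistical Performance

These lemmas alone lead to the rate $t^{-1/(2k)}$. To improve on it, we use a preliminary estimate to find dark regions, give the counts there large weights, and iterate. The scheme follows the successive refinement idea of Le Cam (1973).

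Say that $K$ has *local tests of order $s$* if the following holds for some $c,C>0$. For every $\mu_0\in\mathcal U_k(\Theta)$ and $0<w\le\operatorname{diam}\Theta$, there is a set $\mathcal F(\mu_0,w)$ of at most $C$ bounded complex functions on $\Omega$ such that, for all $\mu,\nu\in\mathcal V(\mu_0,w)$,

$$\int_\Omega|\phi|^2\,(K*\mu+w^{2s})\le C\qquad\text{for all }\phi\in\mathcal F(\mu_0,w),\tag{1}$$

$$T:=\max_{\phi\in\mathcal F(\mu_0,w)}\Big|\int_\Omega\phi\,K*(\mu-\nu)\Big|\ge c\,w^s\qquad\text{if }W_\infty(\mu,\nu)\ge w/4.\tag{2}$$

**Proposition 6.** *If an optical kernel has local tests of order $s\ge1$, then $\mathcal R_{t,m}(K)\lesssim t^{-1/(2s)}$ for $m\ge t^{d/2}$.*

## 3 Kernels with Dark Fringes

### 3.1 The Optimal Kernel

Set $q=4$ if $d=1$, and $q=6(d-1)$ otherwise. Fix finite sets $\mathcal L_1,\dots,\mathcal L_d$ of linear forms with rational coefficients such that:

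- for each $i$, the $q$th powers of the forms in $\mathcal L_i$ span the homogeneous polynomials of degree $q$;
- every *frame* $\ell=(\ell_1,\dots,\ell_d)\in\prod_i\mathcal L_i$ is linearly independent.

It suffices to take enough rational forms close to the $i$th coordinate. The first property implies $\max_{\ell_i\in\mathcal L_i}|\ell_i(v)|\gtrsim|v|$.

Our kernel vanishes on finitely many level sets of each of these forms. Any $d$ locations then have many dark points in common.

**Proposition 7.** *For every $k$ and every aperture there is an optical kernel $K$ with the following property. For each $\mathbf c=(c_1,\dots,c_d)\in\Theta^d$ there is a set $\mathcal D(\mathbf c)\subset\Omega$ of at most $C$ points, at distance at least $c$ from $\partial\Omega$, such that:*

*(i) $K(x-c_i+u)\le C|u|^q$ for all $x\in\mathcal D(\mathbf c)$, $i\le d$ and $u\in\mathbb R^d$.*

*(ii) For every frame $\ell$ and $|\beta|\le k$, there are coefficients $|a_x|\le C$ with*
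$$\sum_{x\in\mathcal D(\mathbf c)}a_xK(x-\theta)=\prod_{i=1}^d\ell_i(\theta-c_i)^q\,\big\{(\theta-c_1)^\beta+E(\theta)\big\}.\tag{3}$$
*Here $E$ is smooth, its derivatives of order at most $k$ vanish at $c_1$, and $\|E\|_{C^{2k}(B(c_1,1))}\le C$.*

**Proposition 8.** *If $k\ge k_*(d)$, this kernel has local tests of order $k-d$.*

The difficult configurations have $k-d+1$ atoms in a small cluster. The cluster and the remaining $d-1$ atoms then have common dark points. The proof must cover every distance between those atoms and the cluster.

### 3.2 The Airy Kernel

Write the Airy kernel as $K(x)=F(|x|^2)$. On a dark ring, the $k$th angular Fourier coefficient of the image of a small cluster measures its $k$th complex moment. The next lemma ensures that one ring suffices for every $k$.

**Lemma 9.** *$F^{(k)}(r_0^2)\ne0$ for every $k\ge2$.*

**Proposition 10.** *Under the assumptions of Theorem 3, the Airy kernel has local tests of order $k-\frac12$.*

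## 4 Minimax Lower Bounds

Translate $\Theta$ and $\Omega$ together so that $0$ is interior to $\Theta$, and put $c_0=0$. The next result supplies the $d$ sources that mask the zeros of the kernel.

**Proposition 11 (Masking).**

*(i) Let $\|K\|_{C^N}\le L$ with $N\ge1$. There are $\delta_0,C>0$, depending only on $\Omega,d,N,L$, with the following property. For each $0<\delta\le\delta_0$ there are $c_1,\dots,c_d\in B(0,\delta)$ such that, for all $x\in\Omega$ and $|\beta|\le N$,*
$$\sup_{z\in B(x,\delta)}|\partial^\beta K(z)|^2\le C\delta^{-2|\beta|}\Big(\sum_{i=0}^dK(x-c_i)+\delta^{N/d}\Big).$$

*(ii) If $K$ is real-analytic, then $\min_{x\in\Omega}\sum_{i=0}^dK(x-c_i)>0$ for almost every $(c_1,\dots,c_d)$.*

A smooth kernel can vanish on a complicated set of positive measure, so (i) needs more than a dimension count. We approximate locally by polynomials and use volume bounds for algebraic sets, in the manner of Yomdin and Comte (2004).

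For the Airy kernel, two regular polygons are least favorable.

**Lemma 12.** *Let $K$ be the Airy kernel, $k\ge2$, and $\epsilon>0$ small. Let $\mu$ be uniform on the points $\epsilon e^{2\pi\mathrm il/k}$, and let $\nu$ be its rotation by $\pi/k$. Then*
$$\int_\Omega\big(\sqrt{K*\mu}-\sqrt{K*\nu}\big)^2\lesssim\epsilon^{2k-1}.$$

**Remark 13.** Every $C^k$ kernel satisfies $\mathcal R_{t,m}(K)\gtrsim t^{-1/k}$, as shown in Appendix A. The conclusion of Theorem 2 is therefore false for $d<k<2d$.

## 5 Outlook and Discussion

**Few sources.** We have not optimized $k_*(d)$, which equals $24$ in the plane. Our results do not determine the best exponent for $k<k_*(d)$.

**Constants.** The optimal kernel depends on $k,\Theta,\Omega$, and its constants come from compactness arguments. It identifies the theoretical limit and is not proposed as a practical filter.

**Background light.** The gains rely on exact zeros. With a fixed positive background intensity, the pair used for Remark 13 restores the lower bound $t^{-1/(2k)}$ for every $C^k$ kernel.

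## Appendix A. Proofs for Section 1

Write $f=K*\mu$ and $g=K*\nu$. By the Poisson formula and Cauchy–Schwarz in each bin, the Hellinger affinity of the two data laws is at least $\exp\{-\frac t2\int_\Omega(\sqrt f-\sqrt g)^2\}$. Le Cam's two-point method therefore gives

$$\int_\Omega(\sqrt f-\sqrt g)^2\lesssim t^{-1}\quad\Longrightarrow\quad\mathcal R_{t,m}(K)\gtrsim W_1(\mu,\nu).\tag{4}$$

### A.1 Proof of Theorem 1 and Remark 13

Let $r=k-d$. The Chebyshev polynomial of degree $r$ takes each of the values $\pm\frac12$ at $r$ real points. By Newton's identities, these two disjoint sets have the same power sums of degree less than $r$. After a common affine map, call them $\{a_l\},\{b_l\}\subset[-1,1]$, with $a_1=0$. With $e_1$ the first unit vector, put

$$\mu=\frac1k\Big(\sum_{l=1}^r\delta_{\epsilon a_le_1}+\sum_{i=1}^d\delta_{c_i}\Big),\qquad\nu=\frac1k\Big(\sum_{l=1}^r\delta_{\epsilon b_le_1}+\sum_{i=1}^d\delta_{c_i}\Big).$$

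Since $W_1$ depends only on $\mu-\nu$, we have $W_1(\mu,\nu)\asymp\epsilon$. Moreover,

$$f(x)\ge\frac1k\sum_{i=0}^dK(x-c_i),\qquad|f(x)-g(x)|\lesssim\epsilon^r\sup_{B(x,\epsilon)}|\partial_1^rK|,$$

where the second bound is Taylor's theorem.

For (i), decrease $\delta_0$ so that $B(0,\delta_0)\subset\Theta$. Take $\delta=\delta_0t^{-d/N}$, $\epsilon=\delta t^{-1/(2r)}$, and the points $c_i$ of Proposition 11(i). Then

$$|f-g|^2\lesssim t^{-1}(f+t^{-1})\quad\text{on }\Omega,$$

with a constant depending on $K$ only through $L$. Use $(\sqrt f-\sqrt g)^2\le|f-g|^2/f$ where $f\ge1/t$, and $(\sqrt f-\sqrt g)^2\le|f-g|$ elsewhere. Both bounds are $O(1/t)$, so (4) applies.

For (ii), Proposition 11(ii) gives $c_i\in\Theta$ for which $f\gtrsim1$ on $\Omega$. Take $\epsilon=ct^{-1/(2r)}$ in (4).

For Remark 13, use the same pair with $r=k$ and without the points $c_i$. Then $(\sqrt f-\sqrt g)^2\le|f-g|\lesssim\epsilon^k$, and we take $\epsilon=ct^{-1/k}$. ∎

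### A.2 Proofs of Theorems 2 and 3

Theorem 2 follows from Propositions 6–8 and Theorem 1(ii). The upper bound in Theorem 3 follows from Propositions 6 and 10. For its lower bound, the polygons of Lemma 12 satisfy $W_1(\mu,\nu)\asymp\epsilon$, and we apply (4) with $\epsilon=ct^{-1/(2k-1)}$. ∎

## Appendix B. Proofs for Section 2

### B.1 Proof of Lemma 4

(i) Kergin interpolation at $2n$ points of $B$ gives a polynomial of degree at most $2n-1$ that agrees with $g$ at those points. Its coefficients are $O(\|g\|_{C^{2n-1}(B)})$, uniformly in the points (Kergin, 1980; Micchelli, 1980). It therefore suffices to show $M_{2n-1}(\sigma)\lesssim M_n(\sigma)$.

Every power sum of $n$ numbers is a polynomial in the first $n$ power sums, hence Lipschitz in them on bounded sets. Thus $|\sigma((u\cdot\theta)^l)|\lesssim M_n(\sigma)$ for unit vectors $u$ and $l<2n$. Finitely many of these powers span all polynomials of degree less than $2n$.

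(ii) Assume $W=W_\infty(\mu,\nu)>0$, and work first in $\mathbb C$. Let $p,\tilde p$ be the monic polynomials whose roots are the atoms of $\mu,\nu$. By Newton's identities, $|p-\tilde p|\lesssim\max_{l\le n}|\sigma(z^l)|$ on bounded sets.

Let $O$ be the union of the open discs of radius $\rho=W/(4n)$ about the $\theta_l$. Suppose that $|p-\tilde p|<|p|$ on $\partial O$. Then the roots of $p+u(\tilde p-p)$, $0\le u\le1$, stay in their components of $O$. This gives $W\le2n\rho$, a contradiction.

Hence some $z\in\partial O$ satisfies $|p(z)|\le|p(z)-\tilde p(z)|$. Choose $i$ with $|z-\theta_i|=\rho$. As $|z-\theta_l|\ge\rho$, we have $\rho+|\theta_i-\theta_l|\le3|z-\theta_l|$ for all $l$. Multiplying proves the claim.

For general $d$, project as in Doss et al. (2023). A union bound on the sphere gives a unit vector $u$ with $|u\cdot(a-b)|\ge c|a-b|$ for all atoms $a,b$ of $\mu+\nu$. Apply the preceding argument to the projected measures. ∎

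### B.2 Proof of Lemma 5

Enumerate the indicators $\phi_1,\phi_2,\dots$ of the rational balls in $\Omega$. If the claim fails, there are multiples $\sigma_n$ of differences $\mu-\nu$ with $M_k(\sigma_n)=1$ and $\max_{l\le n}|\int\phi_l\,K*\sigma_n|\to0$.

By Lemma 4(i), they are bounded in the dual of $C^{2k-1}(B)$, for a ball $B\supset\Theta$. A weak-* limit point $S$ is a compactly supported distribution with a nonzero moment. The analytic function $K*S$ vanishes on the interior of $\Omega$, hence everywhere. Thus $\hat K\hat S=0$. Since $\hat K\ne0$ near the origin and $\hat S$ is entire, $S=0$, a contradiction. ∎

### B.3 Proof of Proposition 6

**Step 1. Linear statistics.** Let $\mu\in\mathcal V(\mu_0,w)$ with $w^{2s}\ge1/t$, let $f=K*\mu$, and let $\phi\in\mathcal F(\mu_0,w)$. Define $Y_\phi=t^{-1}\sum_i\phi_iX_i$, where $\phi_i$ is the average of $\phi$ on $B_i$. If $f_m$ is the binwise average of $f$, then

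$$\mathbb EY_\phi=\int\phi f_m,\qquad\operatorname{Var}Y_\phi\le t^{-1}\int|\phi|^2f_m.$$

The function $\sqrt{f(x)}=\|\psi(x-\cdot)\|_{L^2(\mu)}$ is uniformly Lipschitz. Therefore $|\sqrt{f_m}-\sqrt f|\lesssim m^{-1/d}\le t^{-1/2}$, which gives

$$f_m\lesssim f+t^{-1},\qquad|f_m-f|^2\lesssim t^{-1}(f+t^{-1}).$$

By (1) and Cauchy–Schwarz,

$$\mathbb E\Big|Y_\phi-\int\phi f\Big|^2\lesssim t^{-1}.\tag{5}$$

**Step 2. The estimator.** Let $w_j=2^{-j}\operatorname{diam}\Theta$, and let $\mathcal N_j$ be a maximal $w_j/2$-separated subset of $(\mathcal U_k(\Theta),W_\infty)$. By a volume argument in $\mathbb R^{dk}$, a ball of radius $w_j$ contains boundedly many elements of $\mathcal N_j$.

Start from any $\hat\mu_0\in\mathcal N_0$. Given $\hat\mu_j$, choose

$$\tilde\mu\in\operatorname*{argmin}_{\nu\in\mathcal V(\hat\mu_j,w_j)}\ \max_{\phi\in\mathcal F(\hat\mu_j,w_j)}\Big|Y_\phi-\int\phi\,K*\nu\Big|,$$

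and take $\hat\mu_{j+1}\in\mathcal N_{j+1}$ within $w_j/4$ of $\tilde\mu$. Output $\hat\mu_J$, where $J$ is the first index with $w_J<t^{-1/(2s)}$.

**Step 3. Its risk.** Suppose that $W_\infty(\hat\mu_j,\mu)\le w_j$ and that all statistics used at step $j$ have error less than $cw_j^s/2$. Then (2) gives $W_\infty(\tilde\mu,\mu)<w_j/4$, so $W_\infty(\hat\mu_{j+1},\mu)\le w_{j+1}$.

By (5) and a union bound over the net points within $w_j$ of $\mu$, this induction first fails at step $j$ with probability $O(t^{-1}w_j^{-2s})$. In that event the final error is still $O(w_j)$, because step $l$ moves the estimate by at most $5w_l/4$. The risk is therefore at most

$$w_J+Ct^{-1}\sum_{j<J}w_j^{1-2s}\lesssim t^{-1/(2s)}.\qquad∎$$

## Appendix C. Proofs for Section 3

### C.1 Proof of Proposition 7

**Step 1. Hyperplanes.** Let $\mathcal L=\bigcup_i\mathcal L_i$ and fix $x_0$ in the interior of $\Omega$. Choose $\zeta>0$ so that, for every frame, the set $\{x:\max_i|\ell_i(x-x_0)|\le\zeta\}$ lies in that interior.

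For each $\ell'\in\mathcal L$, choose a finite set $S_{\ell'}\subset\mathbb R$ that has more than $k+|\mathcal L|$ points in every open interval of radius $\zeta$ centered in $\ell'(x_0-\Theta)$. Choose all these numbers distinct and jointly linearly independent over $\mathbb Q$. Put

$$P(x)=\prod_{\ell'\in\mathcal L}\ \prod_{b'\in S_{\ell'}}(\ell'(x)-b').$$

We seek $K$ of the form $P^qG$.

Given $\mathbf c$, a frame $\ell$ and $b\in\prod_iS_{\ell_i}$, define $x_b$ by the equations $\ell_i(x_b-c_i)=b_i$. Call $b$ *admissible* if $|b_i-\ell_i(x_0-c_i)|<\zeta$ for all $i$. Let $\mathcal D(\mathbf c)$ collect the $x_b$ over all frames and admissible $b$. If $P_b$ denotes $P$ with the $d$ factors $\ell_i-b_i$ removed, then

$$(P^qG)(x_b-\theta)=\prod_i\ell_i(\theta-c_i)^q\,U_b(\theta),\qquad U_b(\theta)=(P_b^qG)(x_b-\theta).\tag{6}$$

This gives (i) once $K$ has bounded derivatives. For (ii), we need the degree-$k$ Taylor polynomials of the $U_b$ at $c_1$ to span all polynomials of degree at most $k$, with uniformly bounded coefficients.

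**Step 2. Accidental zeros are rare.** Fix $\mathbf c$ and $\ell$, and let $y_b=x_b-c_1$. Call an admissible $b$ *clean* if $P_b(y_b)\ne0$.

Write a given $\ell'\in\mathcal L$ as $\sum_i\gamma_i\ell_i$ with $\gamma_i\in\mathbb Q$. Suppose that a factor $\ell'-b'$ of $P_b$ vanishes at $y_b$, and that a factor $\ell'-\tilde b'$ of $P_{\tilde b}$ vanishes at $y_{\tilde b}$. Subtracting gives

$$\sum_i\gamma_i(b_i-\tilde b_i)=b'-\tilde b'.$$

If $\ell'$ is not in the frame, rational independence forces $b'=\tilde b'$. If $\ell'=\ell_i$, the same follows because $b'\ne b_i$. So the points $y_b$ that are not clean lie on at most $|\mathcal L|$ hyperplanes.

In the coordinates $\ell$, the admissible $y_b$ form a Cartesian grid with more than $k+|\mathcal L|$ points per side. No nonzero polynomial of degree at most $k+|\mathcal L|$ vanishes on such a grid. Consequently, no nonzero polynomial of degree at most $k$ vanishes at all clean $y_b$. We can thus select $\binom{k+d}d$ clean indices for which the matrix $(y_b^\beta)_{b,\,|\beta|\le k}$ is invertible. These indices remain admissible and clean, and the matrix remains invertible, on a compact neighborhood of $\mathbf c$.

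**Step 3. The factor $G$.** First take $G(x)=e^{-\lambda|x|^2/2}$. As $\lambda\to\infty$,

$$\frac{U_b(c_1+v/\lambda)}{U_b(c_1)}=\frac{P_b(y_b-v/\lambda)^q}{P_b(y_b)^q}\,e^{y_b\cdot v-|v|^2/(2\lambda)}\longrightarrow e^{y_b\cdot v}.$$

The derivatives at $v=0$ converge too, uniformly on that neighborhood. For large $\lambda$, the matrix $(\partial^\beta U_b(c_1))_{b,\,|\beta|\le k}$ is therefore invertible there. By compactness of $\Theta^d$, one $\lambda$ serves for all $\mathbf c$ and all frames, with uniformly bounded inverses. This property survives small $C^k$ perturbations of $G$ on a ball $B$ containing $\Omega-\Theta$.

Take a real Schwartz function $\varphi$ that is positive on $B$ and has Fourier transform supported in the aperture. Such a function is obtained by dilation. Approximate $\sqrt G/\varphi$ in $C^k(B)$ by a real polynomial $Q$, and replace $G$ by $(Q\varphi)^2$. The function $\psi=P^{q/2}Q\varphi$ is Schwartz, and its Fourier transform is still supported in the aperture. Normalizing $K=\psi^2$ completes the construction. ∎

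### C.2 Proof of Proposition 8

Put $a=d/(k-qd+1)$. Our choices give $q\ge3d$, $k\ge qd$, $2(k-d)\ge q$ and $a\le1$. For $d\ge2$ they also give

$$aq<1,\qquad ak<2d,\qquad k\ge4d,\qquad q-3j+1\ge2d\quad(j\le d-1).\tag{7}$$

Let $\xi_1,\dots,\xi_k$ be the atoms of $\mu_0$. Take $\mu,\nu\in\mathcal V(\mu_0,w)$ with $W_\infty(\mu,\nu)\ge w/4$. Label their atoms $\theta_i,\eta_i\in B(\xi_i,w)$, and set $\sigma=\mu-\nu$. Our test family always contains $\mathcal F_0$, whose members satisfy (1). Hence $M_k(\sigma)\lesssim T$, for any choice of origin in $\Theta$.

**Step 1. The cluster scale.** Let $\epsilon\ge w$ be minimal such that some ball $B(\xi_i,\epsilon)$ contains at least $k-d+1$ of the $\xi_l$, counted with multiplicity. For each $i$, at most $k-d$ indices $l$ satisfy $w+|\xi_i-\xi_l|<\epsilon$. Thus, for any index set $I$ of size $n\ge k-d$,

$$\prod_{l\in I}\big(w/4+|\theta_i-\theta_l|\big)\gtrsim w^{k-d}\epsilon^{n-k+d}.\tag{8}$$

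By Lemma 4(ii), $T\gtrsim w^{k-d}\epsilon^d$. This suffices if $\epsilon\ge\epsilon_0$, where $\epsilon_0<1$ is a small constant chosen below.

Assume now that $\epsilon<\epsilon_0$. Relabel so that $\xi_{d+1},\dots,\xi_k\in B(\xi_1,\epsilon)$. Set $c_i=\xi_i$ for $i\le d$, and place the origin at $c_1$.

**Step 2. Dark tests.** Fix a bounded function $\chi$ supported in the unit ball, with integral one and vanishing moments of orders $1,\dots,d$. Add to the test family the functions

$$\phi_x=\epsilon^{-(q+d)/2}\chi\big((\cdot-x)/\epsilon\big),\qquad x\in\mathcal D(\mathbf c).$$

They depend only on $\mu_0$ and $w$. Every atom of a measure in $\mathcal V(\mu_0,w)$ lies within $2\epsilon$ of some $c_i$. By Proposition 7(i), its intensity on $B(x,\epsilon)$ is $O(\epsilon^q)$. Since $w^{2(k-d)}\le\epsilon^q$, condition (1) holds.

By Lemma 4(i), the derivatives of $K*\sigma$ are $O(T)$. Taylor expansion gives

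$$\epsilon^{(q-d)/2}\int\phi_x\,K*\sigma=K*\sigma(x)+O(\epsilon^dT).$$

As $q\ge3d$, we conclude that

$$|K*\sigma(x)|\lesssim\epsilon^dT\qquad\text{for }x\in\mathcal D(\mathbf c).\tag{9}$$

**Step 3. Near and far atoms.** Let $\Lambda$ be a large constant. Implicit constants in Steps 3–5 do not depend on $\Lambda$. By the pigeonhole principle, there is

$$\delta\in\{\epsilon^a,\Lambda\epsilon^a,\dots,\Lambda^{d-1}\epsilon^a\}$$

such that no $|c_i|$ lies in $(\delta,\Lambda\delta]$. We have $\delta\ge\epsilon$, and $\delta\le1/\Lambda$ once $\epsilon_0$ is small.

Let $J=\{i\le d:|c_i|>\Lambda\delta\}$, $j=|J|\le d-1$ and $n=k-j$. Write $\sigma=\sigma'+\sigma''$, where $\sigma''$ comprises the atoms indexed by $J$. If $j\ge1$, then $d\ge2$ and (7) applies. In all cases $\delta^{-qj}\le\epsilon^{-j}$. For $i\in J$, fix $\ell_i\in\mathcal L_i$ with $|\ell_i(c_i)|\gtrsim\Lambda\delta$.

Rescale the near part by setting $\tau(g)=\sigma'(g(\cdot/\delta))$, and let $A=M_n(\tau)$. The measure $\tau$ is supported in $B(0,2)$. Writing $\|\cdot\|$ for the $C^{2k}(B(0,2))$ norm, we have

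$$|\tau(g)|\lesssim A\|g\|,\qquad M_j(\sigma'')\le M_j(\sigma)+M_j(\sigma')\lesssim T+A.\tag{10}$$

Consider two types of polynomials:

$$\text{(I)}\quad g(v)=v^\beta,\quad|\beta|<q(d-j);$$

$$\text{(II)}\quad g(v)=v^\beta\prod_{i\le d,\ i\notin J}\ell_i(v-c_i/\delta)^q,\quad|\beta|\le n-q(d-j),\ \ \ell_i\in\mathcal L_i.$$

The leading forms of the type II polynomials span the homogeneous polynomials of each degree from $q(d-j)$ to $n$. They do not depend on the bounded shifts $c_i/\delta$. By induction on the degree, every monomial of degree at most $n$ is a combination of the two types with bounded coefficients. Hence $A\lesssim\max_g|\tau(g)|$.

**Step 4. Type I.** The polynomial

$$\Pi(\theta)=\prod_{i\in J}\Big(1-\frac{\ell_i(\theta)}{\ell_i(\theta_i)}\Big)\Big(1-\frac{\ell_i(\theta)}{\ell_i(\eta_i)}\Big)$$

vanishes at all far atoms. For large $\Lambda$, its denominators have modulus $\gtrsim\Lambda\delta$. Its coefficients are thus $O(\delta^{-2j})$, and $\|\Pi(\delta\cdot)-1\|\lesssim1/\Lambda$. Applying $\sigma$ to $\Pi(\theta)g(\theta/\delta)$ gives

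$$|\tau(g)|\lesssim\delta^{-2j-q(d-j)+1}T+A/\Lambda.$$

Since $q\ge3$, it follows that

$$\delta^n|\tau(g)|\lesssim\delta^{k-qd+1}T+\delta^nA/\Lambda.\tag{11}$$

**Step 5. Type II.** The forms in $g$, together with those fixed for $i\in J$, make up a frame. Let $\Phi$ be the function (3) for this frame and this $\beta$. Put

$$\kappa=\delta^{q(d-j)+|\beta|}\prod_{i\in J}\ell_i(c_i)^q\ge\delta^{n+qj}.$$

We have $\|\delta^{-|\beta|}E(\delta\cdot)\|\lesssim\delta$. Each far factor in (3), divided by its value at the origin, is $1+O(1/\Lambda)$ in the same rescaled norm. Therefore $\|\kappa^{-1}\Phi(\delta\cdot)-g\|\lesssim1/\Lambda$, and

$$\delta^n|\tau(g)|\lesssim\epsilon^{-j}\big(|\sigma(\Phi)|+|\sigma''(\Phi)|\big)+\delta^nA/\Lambda.$$

By (9), $|\sigma(\Phi)|\lesssim\epsilon^dT$.

If $j\ge1$, multiply $\Phi$ by a cutoff that equals one on $\bigcup_{i\in J}B(c_i,\epsilon)$, is supported in the doubled balls, and has $l$th derivatives $O(\epsilon^{-l})$. Since $\Phi$ has bounded derivatives and vanishes to order $q$ at each $c_i$, the product has $C^{2j-1}$ norm $O(\epsilon^{q-2j+1})$. Lemma 4(i) and (10) give

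$$|\sigma''(\Phi)|\lesssim\epsilon^{q-2j+1}(T+A).$$

Using (7), we obtain

$$\delta^n|\tau(g)|\lesssim\epsilon^{d-j}T+\mathbf 1_{\{j\ge1\}}\,\epsilon^{2d}(T+A)+\delta^nA/\Lambda.\tag{12}$$

**Step 6. Conclusion.** Insert (11) and (12) in $A\lesssim\max_g|\tau(g)|$. First fix $\Lambda$ large enough to absorb the terms $\delta^nA/\Lambda$. If $j\ge1$, then $\epsilon^{2d}\le\epsilon^{2d-ak}\delta^n$, so a small $\epsilon_0$ also absorbs $\epsilon^{2d}A$. With $\Lambda$ fixed, $\delta^{k-qd+1}\lesssim\epsilon^d$. Hence

$$\delta^nA\lesssim\epsilon^{d-j}T.\tag{13}$$

Either the near atoms or the far atoms of $\mu$ and $\nu$ have matching distance at least $w/4$.

In the first case, Lemma 4(ii) applied to $\tau$, together with (8), gives $\delta^nA\gtrsim w^{k-d}\epsilon^{d-j}$. Then (13) yields $T\gtrsim w^{k-d}$.

In the second case $j\ge1$, and Lemma 4(ii) with (10) gives $w^j\lesssim T+A$. By (13) and (7),

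$$T\gtrsim\delta^nw^j\ge w^{2d+j}\ge w^{k-d}.$$

This proves (2). ∎

### C.3 Proof of Lemma 9

We have $F=y^2/\pi$, where $y(s)=J_1(\sqrt s)/\sqrt s$ solves $4sy''+8y'+y=0$. At $s_0=r_0^2$ we have $y=0$ and $y'\ne0$. Put $u_n=s_0^{n-1}y^{(n)}(s_0)/y'(s_0)$. Differentiating the equation $n$ times gives

$$u_0=0,\qquad u_1=1,\qquad u_{n+2}=-(n+2)u_{n+1}-s_0u_n/4.$$

For $n\ge1$, this expresses $u_n$ as a polynomial in $s_0$ with rational coefficients and constant term $(-1)^{n-1}n!$. By Leibniz's rule,

$$\frac{\pi s_0^{k-2}F^{(k)}(s_0)}{y'(s_0)^2}=\sum_{n=1}^{k-1}\binom knu_nu_{k-n}.$$

The right side is a rational polynomial in $s_0$ with constant term $(-1)^k(k-1)\,k!\ne0$. The nonzero zeros of $J_1$ are transcendental (Siegel, 1929), so it does not vanish. ∎

### C.4 Proof of Proposition 10

Include $\mathcal F_0$ in the test family, so that $M_k(\sigma)\lesssim T$ for $\sigma=\mu-\nu$. Place the origin at an atom of $\mu_0$, and put $\epsilon=w+\operatorname{diam}(\operatorname{supp}\mu_0)$. All atoms of $\mu$ and $\nu$ lie in $B(0,\epsilon)$.

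If $W_\infty(\mu,\nu)\ge w/4$, every factor in Lemma 4(ii) is $\gtrsim w$, and one is $\gtrsim\epsilon$. The complex form of that lemma, applied after rescaling by $\epsilon$, gives

$$w^{k-1}\epsilon\lesssim\max_{l\le k}\epsilon^{k-l}|\sigma(z^l)|\lesssim|\sigma(z^k)|+\epsilon T.\tag{14}$$

This suffices when $\epsilon$ is bounded below. For small $\epsilon$, add the test

$$\phi(x)=\epsilon^{-3/2}e^{\mathrm ik\arg x}\,\mathbf 1\{\,||x|-r_0|\le\epsilon\,\}.$$

Its support lies in $\Omega$ and has area $O(\epsilon)$. The intensity there is $O(\epsilon^2)$, so (1) holds.

Let $\Phi(z)=\epsilon^{1/2}\int\phi(x)K(x-z)\,dx$. Its derivatives are bounded uniformly in $\epsilon$, and $|\sigma(\Phi)|\le\epsilon^{1/2}T$. Since $\Phi(e^{\mathrm i\alpha}z)=e^{\mathrm ik\alpha}\Phi(z)$, its Taylor polynomial of degree $k$ at the origin is $b_\epsilon z^k$, where

$$b_\epsilon=\frac{2\pi(-1)^k}{k!\,\epsilon}\int_{r_0-\epsilon}^{r_0+\epsilon}r^{k+1}F^{(k)}(r^2)\,dr.$$

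By Lemma 9, $|b_\epsilon|\gtrsim1$ for small $\epsilon$. Lemma 4(i), again after rescaling, gives

$$|\sigma(\Phi-b_\epsilon z^k)|\lesssim\epsilon^{k+1}\cdot\epsilon^{-k}M_k(\sigma)\lesssim\epsilon T.$$

Thus $|\sigma(z^k)|\lesssim\epsilon^{1/2}T$. By (14), $T\gtrsim w^{k-1}\epsilon^{1/2}\ge w^{k-1/2}$. ∎

## Appendix D. Proofs for Section 4

### D.1 Proof of Proposition 11

For $Z\subset\mathbb R^d$, define

$$\Delta(Z)=\{(z_0-z_1,\dots,z_0-z_d):z_0,\dots,z_d\in Z\}\subset\mathbb R^{d^2}.$$

Both parts rest on the inequality $(d+1)(d-1)<d^2$.

**Part (ii).** Every zero of $K$ has finite order, so it lies in a set $\{\partial^\beta K=0,\ \nabla\partial^\beta K\ne0\}$. Thus $Z=K^{-1}(0)$ is covered by countably many smooth hypersurfaces, and $\Delta(Z)$ is a null set. For $(c_1,\dots,c_d)\notin\Delta(Z)$, the continuous function $\sum_{i=0}^dK(\cdot-c_i)$ has no zeros. It is therefore bounded below on the compact set $\Omega$.

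**Part (i), Step 1. A polynomial inequality.** Let $p$ be a polynomial of degree less than $N$. Suppose that neither $p$ nor any of its partial derivatives takes both signs on $B(y,\rho)$. We claim that

$$|\partial^\beta p(y)|\le C_{N,d}\,\rho^{-|\beta|}|p(y)|.\tag{15}$$

By scaling, assume $y=0$ and $\rho=1$. The polynomials in question form a closed cone. A nonzero member cannot vanish at $0$: if it vanished to exact order $l\ge1$, some derivative of order $l-1$ would have a zero with nonzero gradient, and would change sign. Compactness of the unit sphere of the cone proves (15).

**Step 2. Choice of the sources.** Let $h=(C_0\delta)^{1/d}$, with $C_0\ge1$ to be fixed. For small $\delta_0$ we have $\delta\le h\le1$. Cover $\Omega$ by $O(h^{-d})$ balls $\Gamma$ of radius $h$. Let $p_\Gamma$ be the Taylor polynomial of $K$ of degree $N-1$ at the center of $\Gamma$. Let $Z_\Gamma$ be the zero set of the product of all those derivatives $\partial^\beta p_\Gamma$, including $\beta=0$, that are not identically zero.

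The set $\Delta(Z_\Gamma)$ is semialgebraic of dimension less than $d^2$. Apply the Tarski–Seidenberg theorem with the coefficients of the defining polynomial as additional variables. It shows that $\Delta(Z_\Gamma)$ is described by the signs of polynomials whose number and degrees are bounded in terms of $N$ and $d$. Having empty interior, it lies in the zero set of the product of the nonzero ones.

We now use a theorem of Wongkew (1993). In a ball of radius $\delta$, the points within distance $\rho\le\delta$ of the zero set of a nonzero polynomial occupy a fraction at most $C\rho/\delta$ of the volume. Here $C$ depends only on the degree and the dimension.

Apply this in $\mathbb R^{d^2}$ with $\rho=2\sqrt d\,\delta^2$, and sum over $\Gamma$. The excluded fraction is $O(\delta h^{-d})=O(1/C_0)$. For large $C_0$, some $\mathbf c=(c_1,\dots,c_d)$ with $|\mathbf c|\le\delta$ therefore lies at distance more than $2\sqrt d\,\delta^2$ from every $\Delta(Z_\Gamma)$.

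**Step 3. The pointwise bound.** Let $x\in\Gamma$ and $p=p_\Gamma$. If each $x-c_i$, $0\le i\le d$, were within $\delta^2$ of some $z_i\in Z_\Gamma$, then $|c_i-(z_0-z_i)|\le2\delta^2$ for all $i$. This contradicts Step 2.

Hence (15) holds with $\rho=\delta^2$ at some $y=x-c_i$. The derivatives of $p$ at $y$ are also bounded in terms of $L,N,d$. The geometric mean of the two bounds gives

$$|\partial^\beta p(y)|\le C\delta^{-|\beta|}|p(y)|^{1/2}\qquad\text{for all }\beta.$$

Expanding $p$ about $y$, the same bound holds for $|\partial^\beta p(z)|$ whenever $|z-y|\le2\delta$, and in particular for $z\in B(x,\delta)$. Finally, Taylor's theorem gives

$$|p(y)|\le K(y)+Ch^N,\qquad|\partial^\beta(K-p)(z)|\le Ch^{N-|\beta|}\le C\delta^{-|\beta|}h^{N/2}.$$

Since $h^N\asymp\delta^{N/d}$, the claim follows. ∎

### D.2 Proof of Lemma 12

For $a+b<k$, both polygons have mixed moment $\int z^a\bar z^b=\epsilon^{2a}\mathbf 1_{\{a=b\}}$. Therefore $f=K*\mu$ and $g=K*\nu$ satisfy $|f-g|\lesssim\epsilon^k$.

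Write $K=\psi^2$ with $\psi(x)=J_1(|x|)/(\sqrt\pi|x|)$. The zeros of $J_1$ are simple, so $\psi^2+|\nabla\psi|^2\gtrsim1$ on $\Omega$. The measure $(\mu+\nu)/2$ is uniform on a regular $2k$-gon, with mean zero and covariance $\epsilon^2I/2$. Expanding $\psi(x-\cdot)$ to first order in $L^2$ of this measure gives

$$\sqrt{(f+g)/2}\ \ge\ \big(\psi^2+\epsilon^2|\nabla\psi|^2/2\big)^{1/2}-C\epsilon^2\ \gtrsim\ (\psi^2+\epsilon^2)^{1/2}.$$

Finitely many dark rings meet $\Omega$, and $\psi$ vanishes linearly on each. Hence

$$\int_\Omega(\sqrt f-\sqrt g)^2\le\int_\Omega\frac{(f-g)^2}{f+g}\lesssim\epsilon^{2k}\int_\Omega\frac{dx}{\psi^2+\epsilon^2}\lesssim\epsilon^{2k-1}.\qquad∎$$

## References

- Balzarotti, F., et al. (2017). Nanometer resolution imaging and tracking of fluorescent molecules with minimal photon fluxes. *Science* 355, 606–612.
- Chen, S. and Moitra, A. (2021). Algorithmic foundations for the diffraction limit. *STOC*. arXiv:2004.07659.
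- Darekar, P. H., Jha, A. K., Grace, M. R., Sajjad, A. and Guha, S. (2026). Fundamental limit for one versus two point sources detection using direct imaging. arXiv:2606.00968.
- Doss, N., Wu, Y., Yang, P. and Zhou, H. H. (2023). Optimal estimation of high-dimensional Gaussian location mixtures. *Ann. Statist.* 51, 62–95.
- Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. *Ann. Statist.* 46, 2844–2870.
- Hundrieser, S., Manole, T., Litskevich, D. and Munk, A. (2025). Local Poisson deconvolution for discrete signals. arXiv:2508.00824.
- Kergin, P. (1980). A natural interpolation of $C^K$ functions. *J. Approx. Theory* 29, 278–293.
- Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. *Ann. Statist.* 1, 38–53.
- Micchelli, C. A. (1980). A constructive approach to Kergin interpolation in $\mathbb R^k$: multivariate B-splines and Lagrange interpolation. *Rocky Mountain J. Math.* 10, 485–497.
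- Ostrowski, A. (1940). Recherches sur la méthode de Graeffe et les zéros des polynomes et des séries de Laurent. *Acta Math.* 72.
- Paúr, M., Stoklasa, B., Grover, J., Krzic, A., Sánchez-Soto, L. L., Hradil, Z. and Řeháček, J. (2018). Tempering Rayleigh's curse with PSF shaping. *Optica* 5. arXiv:1809.00633.
- Siegel, C. L. (1929). Über einige Anwendungen diophantischer Approximationen. *Abh. Preuss. Akad. Wiss., Phys.-Math. Kl.*, no. 1.
- Tsang, M. (2021). Quantum limit to subdiffraction incoherent optical imaging. II. A parametric-submodel approach. *Phys. Rev. A* 104. arXiv:2010.03518.
- Wongkew, R. (1993). Volumes of tubular neighbourhoods of real algebraic varieties. *Pacific J. Math.* 159, 177–184.
- Wu, Y. and Yang, P. (2020). Optimal estimation of Gaussian mixtures via denoised method of moments. *Ann. Statist.* 48, 1981–2007.
- Yomdin, Y. and Comte, G. (2004). *Tame Geometry with Application in Smooth Analysis*. Lecture Notes in Mathematics 1834, Springer.
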